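\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\cmax}{c_{\max}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ext}{ext}

\begin{document}

\title{Participatory Budgeting: Justified Representation, Unequal Costs, and the Limits of Risk-Avoiding Truthfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}
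\maketitle

\begin{abstract}
The \emph{RAT-Degree} of a mechanism is the number of other ballots that a voter must know before she can manipulate without risk.
For committee elections with $n$ voters, Ai and Tao (2026) achieve \emph{Justified Representation} (JR) with RAT-Degree $n-O(1)$.
We prove that no such guarantee extends to participatory budgeting, where projects have unequal costs.
Suppose that voters count their funded projects, and normalize the budget to $n$.
For every integer $2\le\gamma\le n/2$, there is a cost vector with maximum $\gamma$ for which every JR mechanism, even a randomized one, has RAT-Degree at most $n-\gamma+1$.
Five projects suffice for the bound $\lceil n/2\rceil+1$.

We match these bounds with anonymous mechanisms that may leave money unspent.
If all costs are at most $\gamma\le n/2$, we achieve $n-\gamma-O(1)$ in polynomial time.
For $m$ projects with arbitrary costs, we achieve $n/2-O(m^2)$ in time exponential in $m$.

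Finally, stronger axioms lower the optimum much further.
For \emph{Proportional Justified Representation} (PJR) measured by cardinality, the best RAT-Degree that can be guaranteed for all cost vectors with maximum at most $n/4$ is $\Theta(\sqrt n)$.
For PJR measured by cost, there is a cost vector for which every mechanism has RAT-Degree at most one.
\end{abstract}

\section{Introduction}

In approval-based participatory budgeting, voters approve projects, and a mechanism selects projects whose total cost fits a public budget.
A committee election is the special case in which all costs are equal.
In both settings, a basic fairness requirement is \emph{Justified Representation} (JR)~\cite{aziz2017,peters2021}: if a group's share of the budget covers a project that all its members approve, then some member must obtain an approved project.
\emph{Proportional Justified Representation} (PJR) and \emph{Extended Justified Representation} (EJR) demand more for larger groups.
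With unequal costs, each has two standard versions, which measure representation by the number of projects or by their cost~\cite{aziz2018,los2022,brill2023}.

These axioms conflict with strategyproofness.
Peters~\cite{peters2018} proved this for deterministic committee rules under a mild efficiency assumption.
For JR, Ai and Tao~\cite{aitao2026} removed that assumption and allowed randomization.
They also showed that the conflict nearly disappears when voters avoid risk.
Their measure is the \emph{RAT-Degree} of Hartman, Segal-Halevi, and Tao~\cite{hartman2025}, the number of other ballots that a voter must know to have a report that never hurts her and sometimes helps her.
They constructed JR committee rules with RAT-Degree at least $n-5$, and at least $n-7$ in polynomial time, and they asked whether stronger axioms admit similar guarantees.

Their constructions rely on a spare seat.
If even one unknown voter submits an empty ballot, JR can be met with $k-1$ of the $k$ seats, and the last seat can reward a truthful voter with any candidate she lacks.
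With unequal costs, the spare money may not cover the project she lacks.
We ask whether this only affects the proof, or whether it limits every mechanism.

\subsection{Our Results}

We show that it limits every mechanism, and we determine the size of the loss.
The budget is normalized to $n$, so the cost of a project is the number of voters whose shares pay for it.
Write $\cmax$ for the largest cost and $m$ for the number of projects.

Our first contribution is a set of upper bounds that apply to all mechanisms, including randomized and non-anonymous ones.
Each bound holds for a particular cost vector.
Suppose that a voter's utility is the number of her approved projects that are funded.
For every integer $2\le\gamma\le n/2$, there is a cost vector with $\cmax=\gamma$ for which JR forces RAT-Degree at most $n-\gamma+1$ (Theorem~\ref{thm:jr-upper}).
In particular, five projects can make it enough to know about half of the ballots.
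A loss linear in $n$ remains, for infinitely many $n$, when all costs are within any fixed factor $1+\varepsilon$ (Corollary~\ref{cor:near-equal}).
If utility is the cost of the approved funded projects, the bound $n-\gamma+1$ holds for $3\le\gamma\le n/3+1$.

Our second contribution is a matching construction (Theorem~\ref{thm:jr-mechanism}).
It is anonymous, works for every strictly increasing utility function, and satisfies PJR up to any project, which is stronger than JR.
For $\cmax\le n/2$, it runs in polynomial time and has RAT-Degree $n-\cmax-O(1)$.
For arbitrary costs, it has RAT-Degree $n/2-O(m^2)$ and takes time exponential in $m$.
With the hidden voter identifiers of~\cite{aitao2026}, both additive terms vanish up to rounding, and polynomial time suffices for all costs (Theorem~\ref{thm:id}).

Our third contribution concerns the stronger axioms.
For every strictly increasing utility function, the cardinality version of PJR can force RAT-Degree below $2\sqrt n$ (Theorem~\ref{thm:pjr-upper}), and the cost version can force RAT-Degree at most one (Theorem~\ref{thm:cost-pjr}).
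Both bounds also apply to the corresponding versions of EJR.
For $\cmax\le n/4$, we match the first bound up to a constant factor with an anonymous polynomial-time PJR mechanism (Theorem~\ref{thm:pjr-mechanism}).

The table summarizes the results when voters count projects and have no identifiers.
\begin{center}
\begin{tabular}{llll}
\hline
Axiom&Costs&Upper bound&Construction\\\hline
JR&$\cmax\le\gamma\le n/2$&$n-\gamma+1$&$n-\gamma-O(1)$\\
JR&arbitrary&$\lceil n/2\rceil+1$&$n/2-O(m^2)$\\
Cardinality-PJR&$\cmax\le n/4$&$2\sqrt n$&$\sqrt n/2-O(1)$\\
Cost-PJR&$\cmax\le1$&$1$&---\\\hline
\end{tabular}
\end{center}
Our constructions may leave money unspent.
Their purpose is to show that the upper bounds are tight, and we have not optimized their constants.

\subsection{Related Work}

The closest work is that of Ai and Tao~\cite{aitao2026}, from which we borrow several ideas.
Our upper bounds adapt the last step of their impossibility proof, where each voter in turn free-rides on a shared candidate.
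Changing identical ballots one at a time goes back to Peters~\cite{peters2018}.
Our deficiency function extends their fundable sets, and Lemma~\ref{lem:replacement} is a weighted form of their replacement lemma.
The plan of finding two allowed outcomes that punish a report, and letting unknown voters encode them, is also theirs.
Earlier, Hartman et al.~\cite{hartman2025} used the reports to choose favored agents in a fair division mechanism with RAT-Degree $n-1$.

Sinay and Gonen~\cite{sinay2026} bound the information needed for safe free-riding under particular Thiele rules.
Yoshimura~\cite{yoshimura2026} proves an upper bound of $\lceil n/2\rceil$ for anonymous, unanimous, winner-monotonic, tops-only single-winner rules.
Our upper bounds assume only representation.
We know of no earlier bounds on RAT-Degree in participatory budgeting.

For the axioms, we follow Brill et al.~\cite{brill2023}.
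The cost version of PJR is due to Aziz, Lee, and Talmon~\cite{aziz2018}, and the cardinality version was studied by Los, Christoff, and Grossi~\cite{los2022}.
Our proofs that outcomes are proportional are variants of the payment arguments in~\cite{los2022,brill2023}.

\section{Preliminaries}

There are $n$ voters and a set $C$ of $m$ projects with rational costs $c(p)\in(0,n]$.
Write $c(W)=\sum_{p\in W}c(p)$.
A set $W$ is \emph{feasible} if $c(W)\le n$.
A profile $\calA=(A_1,\ldots,A_n)$ lists the approval ballots $A_i\subseteq C$, which may be empty.
For a group $G$ of voters, put $A_G=\bigcup_{i\in G}A_i$.
A mechanism maps each profile to a feasible set, and it is \emph{anonymous} if its output depends only on the multiset of ballots.

A voter with true ballot $T$ has utility $f(W\cap T)$, where $f$ is strictly increasing under inclusion.
\emph{Cardinality Utility} is $f(S)=|S|$, and \emph{Cost Utility} is $f(S)=c(S)$.
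A statement that does not specify $f$ holds for every such $f$.

\begin{definition}
For $S\ne\varnothing$, a group $G$ is \emph{$S$-cohesive} if $c(S)\le|G|$ and every member approves all of $S$.
A set $W$ satisfies each axiom below if the stated condition holds for every $S$ and every $S$-cohesive group $G$:
\begin{itemize}
\item \emph{JR}: $W\cap A_G\ne\varnothing$;
\item \emph{Cardinality-PJR}: $|W\cap A_G|\ge|S|$;
\item \emph{Cost-PJR}: $c(W\cap A_G)\ge c(S)$;
\item \emph{PJR up to any project} (PJR-x): $c(W\cap A_G)+c(p)>c(S)$ for every $p\in S\setminus W$.
\end{itemize}
\end{definition}

Each of the last three axioms implies JR, as one sees by taking $|S|=1$.
All four can be satisfied at every profile~\cite{brill2023}.

We write $D+T+\bfU$ for the profile consisting of known ballots $D$, the manipulator's ballot $T$, and a \emph{completion} $\bfU$ of the unknown ballots.
The completion consisting of $s$ empty ballots is $\varnothing^s$.

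\begin{definition}[\cite{hartman2025}]
Given $D$ and a true ballot $T$, a report $R\ne T$ is \emph{safe} if it gives at least the truthful utility at every completion.
It is \emph{profitable} if it gives strictly more at some completion.
The \emph{RAT-Degree} $\rd(\mu)$ is the least $|D|$ for which some report is both safe and profitable, or $n$ if there is none.
\end{definition}

For randomized mechanisms, we compare expected utilities and require the axiom for every outcome in the support.
A safe and profitable report remains so if further ballots from a profitable completion become known.
Hence, to prove $\rd(\mu)\ge n-s$ for $s<n$, it suffices to consider exactly $s$ unknown ballots.

\section{Upper Bounds on RAT-Degree under Unequal Costs}\label{sec:upper}

Mechanisms in this section may be randomized.
Given the ballots of some voters, we say that they \emph{secure} a set $Y$ if $Y$ is funded with probability one at every completion.
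For example, under JR, any $\lceil c(p)\rceil$ ballots $\{p\}$ secure $\{p\}$.
All our bounds come from one observation: if some report secures the best bundle available to a voter, then the truthful report must secure it too.

\begin{lemma}\label{lem:secure}
Let $|D|<\rd(\mu)$, $R\ne T$, and $Y\subseteq T$, and suppose that $D+R$ secures $Y$.
Suppose also that every possible outcome $W$ at every completion of $D+T$ has $W\cap T=Y$ or $f(W\cap T)<f(Y)$.
Then, $D+T$ secures $Y$.
The second assumption always holds when $Y=T$.
\end{lemma}
\begin{proof}
At every completion, $R$ gives utility at least $f(Y)$ and $T$ gives at most $f(Y)$.
Thus, $R$ is safe, and it cannot be profitable because $|D|<\rd(\mu)$.
The truthful expected utility is therefore $f(Y)$ at every completion, which requires $W\cap T=Y$ with probability one.
\end{proof}

\subsection{Justified Representation}

We use two groups that share a bundle $Y$ and each have a private bundle.
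When one group insists on its private bundle, $Y$ becomes the best bundle that the other group can still obtain.
The first group then receives $Y$ for free.

\begin{lemma}\label{lem:gadget}
Let $X_1,X_2,Y,Z\subseteq C$ be disjoint sets of projects with integer costs, where only $Z$ may be empty.
Let $c(X_1)=c(X_2)=\alpha$, $c(Y)=\beta$, and $c(Z)=\zeta$, and suppose that
\begin{enumerate}
\item[(i)] $2\max(\alpha,\beta)+\zeta\le n<2\alpha+\beta+\zeta$;
\item[(ii)] for $j=1,2$, every $Q\subseteq X_j\cup Y$ with $Q\ne Y$ and $c(Q)\le n-\alpha-\zeta$ has $f(Q)<f(Y)$.
\end{enumerate}
Then, every JR mechanism has $\rd(\mu)\le\alpha+\beta+\zeta-1$.
\end{lemma}
\begin{proof}
Suppose that $\rd(\mu)\ge\alpha+\beta+\zeta$.
Form a profile $\calA$ with two disjoint groups $G_1,G_2$ of $\max(\alpha,\beta)$ voters each, where members of $G_j$ have ballot $T_j=X_j\cup Y$.
For each $z\in Z$, add $c(z)$ voters with ballot $\{z\}$, and give any remaining voters empty ballots.
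Condition (i) provides enough voters.

Select $\alpha$ members of $G_1$, $\beta$ members of $G_2$, and the $\zeta$ voters for $Z$, and regard everyone else as unknown.
Replace the selected ballots in $G_1$ by $c(x)$ copies of $\{x\}$ for each $x\in X_1$.
Replace those in $G_2$ by $c(y)$ copies of $\{y\}$ for each $y\in Y$.
By JR, the selected ballots secure $X_1\cup Y\cup Z$.

First, restore the $\beta$ ballots in $G_2$ to $T_2$, one at a time.
Throughout, the singleton ballots secure $X_1\cup Z$, so every possible outcome has $c(W\cap T_2)\le n-\alpha-\zeta$.
By (ii), Lemma~\ref{lem:secure} applies at each step, and $Y$ remains secured.

The selected ballots now secure $X_1\cup Y=T_1$.
Next, restore the $\alpha$ ballots in $G_1$ to $T_1$, one at a time.
By Lemma~\ref{lem:secure}, all of $T_1$ remains secured at each step.
The selected ballots now agree with $\calA$, so $T_1$ is funded at $\calA$ with probability one.

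Exchanging the groups gives the same conclusion for $T_2$, and JR requires $Z$.
These projects cost $2\alpha+\beta+\zeta>n$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:jr-upper}
Let $\gamma$ be an integer.
In each of the following cases, there is a cost vector with $\cmax=\gamma$ for which every JR mechanism has $\rd(\mu)\le n-\gamma+1$:
\begin{enumerate}
\item[(a)] cardinality utility and $2\le\gamma\le n/2$;
\item[(b)] cost utility and $3\le\gamma\le n/3+1$.
\end{enumerate}
For $n\ge4$ and $\gamma=\lfloor n/2\rfloor$, case (a) uses at most five projects and gives $\rd(\mu)\le\lceil n/2\rceil+1$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:gadget}, with $Z$ consisting of $\zeta$ projects of cost one.

For (a), let each $X_j$ be one project of cost $\gamma$, let $Y$ be two projects of cost one, and put $\zeta=n-2\gamma$.
Condition (i) reads $n\le n<n+2$.
We have $n-\alpha-\zeta=\gamma$, and $Y$ is the only subset of $X_j\cup Y$ with at least two projects and cost at most $\gamma$.
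This gives (ii).

For (b), let each $X_j$ be one project of cost $\gamma-1$, let $Y$ be one project of cost $\gamma$, and put $\zeta=n-3\gamma+3$.
Condition (i) reads $n-\gamma+3\le n<n+1$.
We have $n-\alpha-\zeta=2\gamma-2<c(X_j\cup Y)$ and $c(X_j)<c(Y)$, which gives (ii).

In both cases, $\alpha+\beta+\zeta-1=n-\gamma+1$.
\end{proof}

The obstruction does not need a large gap between costs.

\begin{corollary}\label{cor:near-equal}
Let $a,\lambda$ be positive integers and $n=(2a^2+2a+1)\lambda-1$.
There is a cost vector with two values, in ratio $1+1/a$, for which every JR mechanism has $\rd(\mu)\le n-\lambda$ under cardinality utility.
\end{corollary}
\begin{proof}
Let $Y$ have $a+1$ projects of cost $a\lambda$, let each $X_j$ have $a$ projects of cost $(a+1)\lambda$, and let $Z=\varnothing$.
Then, $\alpha=\beta=a(a+1)\lambda$ and $n=2\alpha+\lambda-1$, so (i) holds.
Any $Q\subseteq X_j\cup Y$ with $Q\ne Y$ and $|Q|\ge a+1$ costs at least $(a+1)\lambda+a^2\lambda=\alpha+\lambda>n-\alpha$, so (ii) holds.
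Lemma~\ref{lem:gadget} gives the bound $2\alpha-1=n-\lambda$.
\end{proof}

\subsection{Proportional Justified Representation}

Under PJR, one known member of each group can secure the shared bundle.
We can therefore use many small groups.

\begin{theorem}\label{thm:pjr-upper}
For every $n\ge2$, there is a cost vector with $\cmax\le\lceil\sqrt n\rceil$ for which every Cardinality-PJR mechanism has $\rd(\mu)\le2\lceil\sqrt n\rceil-2<2\sqrt n$.
\end{theorem}
\begin{proof}
Put $r=\lceil\sqrt n\rceil$, and partition the voters into $r$ nonempty groups $G_1,\ldots,G_r$ of size at most $r$.
Let $x_j$ cost $|G_j|$, and let $y,y'$ cost $1/2$ each.
At the profile $\calA$, members of $G_j$ have ballot $T_j=\{y,y',x_j\}$.
Suppose that $\rd(\mu)\ge2r-1$.

Fix $j$, and select all of $G_j$ and one member of each other group.
At most $2r-1$ voters are selected.
If the members of $G_j$ report $\{x_j\}$, then $x_j$ is secured.
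Each other selected voter is $\{y,y'\}$-cohesive on her own, so she must receive two of her three projects.
An outcome omitting $y$ or $y'$ would thus contain the other one and all of $x_1,\ldots,x_r$, at cost $n+1/2$.
Hence, the selected ballots secure $T_j$.

Restore the ballots in $G_j$ one at a time.
By Lemma~\ref{lem:secure}, $T_j$ is funded at $\calA$ with probability one.
This holds for every $j$, although $c(C)=n+1$.
\end{proof}

\begin{theorem}\label{thm:cost-pjr}
For every $n\ge2$, there is a cost vector with $\cmax=1$ for which every Cost-PJR mechanism has $\rd(\mu)\le1$.
\end{theorem}
\begin{proof}
Let $y$ cost one, let $x_1,\ldots,x_n$ cost $n/(n+1)$ each, and give voter $i$ the ballot $T_i=\{y,x_i\}$.
Suppose that $\rd(\mu)\ge2$.
Any single ballot $T_h$ secures $y$, because its voter is $\{y\}$-cohesive and $c(x_h)<1$.
If voter $i\ne h$ reports $\{x_i\}$, the two ballots secure $T_i$.
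By Lemma~\ref{lem:secure}, the ballots $T_h,T_i$ also secure $T_i$.
All projects are therefore funded at the truthful profile, at cost $n+1/(n+1)$, a contradiction.
\end{proof}

\section{Proportional Mechanisms with High RAT-Degree}\label{sec:mechanisms}

We now construct deterministic mechanisms that match Theorems~\ref{thm:jr-upper} and~\ref{thm:pjr-upper}.
Sections~\ref{sec:deficiency} and~\ref{sec:encoding} develop the common tools, and Sections~\ref{sec:jr} and~\ref{sec:pjr} give the two mechanisms.

If $c(C)\le n$, we fund every project, which gives RAT-Degree $n$.
We therefore assume $c(C)>n$, so $m\ge2$.
Fix an order of the projects by nondecreasing cost.
When $D,T,R$ and a completion $\bfU$ of $s$ ballots are given, we write
\[
 \calA=D+T+\bfU,\quad \calB=D+R+\bfU,\quad
 \calA_0=D+T+\varnothing^s,\quad \calB_0=D+R+\varnothing^s.
\]
A voter with $T=\varnothing$ has no profitable report, so we assume $T\ne\varnothing$.
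We say that $\bfU$ \emph{punishes} $R$ if the outputs $W$ at $\calA$ and $V$ at $\calB$ satisfy $V\cap T\subsetneq W\cap T$.
A punished report is unsafe for every $f$.

\subsection{Deficiency}\label{sec:deficiency}

Let $\supp_\calA(X)$ be the set of voters approving some project in $X$, and let $e(\calA)$ be the number of empty ballots.
A \emph{reduction} of $\calA$ is obtained by making some ballots, possibly none, empty.

\begin{definition}
Put $\phi_\calA(X)=c(X)-|\supp_\calA(X)|$.
The \emph{Deficiency} of $W$ and the \emph{Increment} of a project $p\notin W$ are
\[
 \delta_\calA(W)=\max_{X\subseteq W}\phi_\calA(X),\qquad
 \Delta_\calA(p\mid W)=\delta_\calA(W\cup\{p\})-\delta_\calA(W).
\]
\end{definition}

Suppose that each voter can spend one unit on the projects in $W$ that she approves.
By the max-flow min-cut theorem, $\delta_\calA(W)$ is the least total cost left unpaid, and it can be computed in polynomial time.
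The definition gives
\begin{equation}\label{eq:basic}
 c(W)\le\delta_\calA(W)+n-e(\calA),\qquad
 \max\{0,\,c(p)-|\supp_\calA(\{p\})|\}\le\Delta_\calA(p\mid W)\le c(p).
\end{equation}
Making one ballot empty raises each deficiency by an amount in $[0,1]$.
Moreover, $\delta_\calA(X)\le\delta_\calB(X)$ whenever $X\subseteq T$.

\begin{lemma}\label{lem:increment}
Let $p\notin W$.
\begin{enumerate}
\item[(i)] If $W\subseteq W'$, $p\notin W'$, and $\calA'$ is a reduction of $\calA$, then $\Delta_\calA(p\mid W)\le\Delta_{\calA'}(p\mid W')$.
\item[(ii)] If all members of $G$ approve $p$ and $c(W\cap A_G)+c(p)\le|G|$, then $\Delta_\calA(p\mid W)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $X$ attain $\delta_\calA(W\cup\{p\})$ and let $X'$ attain $\delta_{\calA'}(W')$.
We have
\[
 \phi_\calA(X)+\phi_{\calA'}(X')\le\phi_\calA(X\cap X')+\phi_{\calA'}(X\cup X').
\]
Indeed, the cost terms agree, and each voter, whether or not her ballot was made empty, belongs to at least as many support sets on the left as on the right.
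Since $X\cap X'\subseteq W$ and $X\cup X'\subseteq W'\cup\{p\}$, the right side is at most $\delta_\calA(W)+\delta_{\calA'}(W'\cup\{p\})$.

(ii) Let $p\in X\subseteq W\cup\{p\}$.
Passing from $X$ to $X\setminus A_G\subseteq W$ lowers the cost by at most $|G|$ and removes all of $G$ from the support.
Hence, $\phi_\calA(X)\le\delta_\calA(W)$.
\end{proof}

The next lemma compares a truthful profile with a reported one.

\begin{lemma}\label{lem:replacement}
Let $S\subseteq C\setminus T$ and $P\subseteq T$.
\begin{enumerate}
\item[(i)] We have $\delta_\calB(S)\le\delta_\calA(S)$, and $\Delta_\calB(p\mid S)\le\Delta_\calA(p\mid S)$ for every $p\notin S\cup T$.
\item[(ii)] If $\delta_\calB(S\cup P)=\delta_\calB(S)$, then $\delta_\calA(S\cup P)=\delta_\calA(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On subsets of $C\setminus T$, the profile $\calA$ has the same deficiencies as $D+\varnothing+\bfU$, which is a reduction of $\calB$.
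This gives (i).
For (ii), let $X\subseteq S\cup P$ intersect $P$.
The manipulator supports $X$ at $\calA$, so $\phi_\calA(X)\le\phi_\calB(X)\le\delta_\calB(S)\le\delta_\calA(S)$.
\end{proof}

The \emph{Extension} $\ext_\calA(X)$ is obtained from $X$ by scanning the other projects in the fixed order and adding each one whose increment on the current set is zero.
It has the same deficiency as $X$.

\subsection{Ballot Encodings}\label{sec:encoding}

The unknown ballots will tell the mechanism which report to punish.
These ballots are also ordinary votes, so we must control their effect on increments.

Fix $M\in\{2,\,2+2m^2\}$ and put $g=2^{11}+2M$.
Partition $C$ into sets $H_0,H_1$, each with at least $\lfloor m/2\rfloor$ projects.
The \emph{index} of a profile $\calA$ is $j=\lfloor e(\calA)/2\rfloor\bmod M$.

If $j\in\{0,1\}$, each $p\in H_{1-j}$ supplies the ten-bit digit $\lfloor|\supp_\calA(\{p\})|/2\rfloor\bmod2^{10}$.
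These digits contain at least $3m+1$ bits.
We read the first $3m+1$ bits as a \emph{Long Message} $(T,R,X,b)$ of three subsets of $C$ and one bit.
If $T\ne R$, let $d$ be the first project in their symmetric difference; otherwise, the profile has no message.
If $j\ge2$, we read $j$ as a \emph{Short Message} $(p,d,b)\in C\times C\times\{0,1\}$ under a fixed bijection.
In both cases, the profile is \emph{high} if $|\supp_\calA(\{d\})|\equiv b\pmod2$, and \emph{low} otherwise.

\begin{lemma}\label{lem:encoding}
Fix $D$, $T\ne\varnothing$, $R\ne T$, and $s\ge g$.
In each case below, there is a completion with $u\le g$ nonempty ballots for which $\calA$ and $\calB$ have the stated message for some $b$, with $\calA$ high and $\calB$ low.
\begin{enumerate}
\item[(i)] The message is $(T,R,X,b)$, for any given $X\subseteq C$.
Given also a set $V$ with $\delta_{\calB_0}(V)\ge2g$, we can ensure that $\delta_\calB(V)\le\delta_{\calB_0}(V)-u$, and that $\Delta_\calB(p\mid V)>0$ whenever $\Delta_{\calB_0}(p\mid V)>0$.
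\item[(ii)] If $M>2$, the message is $(p,d,b)$ for some $d$, and all nonempty ballots in the completion equal $\{h\}$, for any given $p,h\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d$ be the first project in the symmetric difference of $T$ and $R$.
Its support has different parities at $\calA$ and $\calB$.
If the number of empty ballots in $D+\bfU$ is congruent to $2j$ modulo $2M$, both profiles have index $j$.

(i) Fix either $j\in\{0,1\}$, choose $u\in[2^{11},g)$ to obtain this congruence, and put $H_j$ on all $u$ ballots.
We will make the support of each project in $H_{1-j}$ even in $D+\bfU$.
This determines the parity of the support of $d$ at $\calA$, and we let $b$ be that parity.
Now add each $p\in H_{1-j}$ to between $0$ and $2^{11}-1$ of the $u$ ballots, so that its support in $D+\bfU$ is twice the required digit modulo $2^{11}$.
The manipulator's ballot changes none of the digits.

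For the additional claim, fix optimal payments for $V$ at $\calB_0$.
Choose $j$ so that at least $g$ units are unpaid in $V\cap H_j$.
Each of the $u$ voters can pay one of these units, so $\delta_\calB(V)\le\delta_{\calB_0}(V)-u$.
If $\Delta_{\calB_0}(p\mid V)>0$, then
\[
 \delta_\calB(V\cup\{p\})\ge\delta_{\calB_0}(V\cup\{p\})-u>\delta_{\calB_0}(V)-u\ge\delta_\calB(V).
\]

(ii) Requiring an even number of empty ballots in $D+\bfU$ fixes the parity of $u$, and hence the parity $b$ of the support of $d$ at $\calA$.
Choose $u\in[0,2M)$ to obtain the index of $(p,d,b)$.
\end{proof}

\subsection{A Construction for Justified Representation}\label{sec:jr}

Put $\theta=\min(\cmax,n/2)$.
A project is \emph{cheap} if it costs at most $\theta$, and \emph{expensive} otherwise.
Let $C_0$ be the set of cheap projects, and write $T_0=T\cap C_0$.
We let the mechanism spend the shares of empty ballots freely, but we require it to consider cheap projects before expensive ones.

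\begin{definition}
A set $W$ is \emph{Admissible} at $\calA$ if
\begin{enumerate}
\item[(A1)] $\delta_\calA(W)\le e(\calA)$;
\item[(A2)] $\Delta_\calA(p\mid W\cap C_0)>0$ for every cheap $p\notin W$;
\item[(A3)] $\Delta_\calA(p\mid W)>0$ for every expensive $p\notin W$.
\end{enumerate}
Let $\calK(\calA)$ be the family of admissible sets.
\end{definition}

\begin{lemma}\label{lem:admissible}
Every admissible set is feasible and satisfies PJR-x.
If $\calA'$ is a reduction of $\calA$, then $\calK(\calA)\subseteq\calK(\calA')$.
If $X\subseteq C_0$ and $\delta_\calA(X)\le e(\calA)$, then $\ext_\calA(X)\in\calK(\calA)$.
\end{lemma}
\begin{proof}
Feasibility follows from (A1) and~\eqref{eq:basic}.
By Lemma~\ref{lem:increment}(i), every $p\notin W$ has positive increment on $W$.
If $G$ is $S$-cohesive and $p\in S\setminus W$, Lemma~\ref{lem:increment}(ii) then gives $c(W\cap A_G)+c(p)>|G|\ge c(S)$.
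Making a nonempty ballot empty raises $e$ by one, raises deficiencies by at most one, and lowers no increment, which proves the inclusion.
Finally, the extension scans cheap projects first, and a rejected project keeps a positive increment as the set grows.
\end{proof}

Call a profile \emph{sparse} if every expensive project costs more than the number of nonempty ballots.
At a sparse profile, adding an expensive project to any set strictly increases $\phi$.
Thus, (A3) always holds, extensions add no expensive project, and every subset attaining $\delta(W)$ contains the expensive projects of $W$.
Every profile with at least $\theta$ empty ballots is sparse.

The next proposition handles reports for which no cheap approved project can be withheld.

\begin{proposition}\label{prop:closure}
Let $s\ge\theta$, and suppose that every set in $\calK(\calB_0)$ contains $T_0$.
\begin{enumerate}
\item[(i)] Every set in $\calK(\calA_0)$ contains $T_0$.
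\item[(ii)] If $V\in\calK(\calB_0)$ contains an expensive project $h\in T$, then $V\in\calK(\calA_0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $S\subseteq C_0$ and $\delta_{\calB_0}(S)\le e(\calB_0)$, then $\ext_{\calB_0}(S)$ is admissible and contains $T_0$.
Hence, every such $S$ satisfies
\begin{equation}\label{eq:free}
 \delta_{\calB_0}(S\cup T_0)=\delta_{\calB_0}(S).
\end{equation}

(i) Let $W\in\calK(\calA_0)$ and $S=(W\cap C_0)\setminus T$.
Lemma~\ref{lem:replacement}(i) gives $\delta_{\calB_0}(S)\le\delta_{\calA_0}(S)\le e(\calA_0)\le e(\calB_0)$.
By~\eqref{eq:free} and Lemma~\ref{lem:replacement}(ii), we have $\delta_{\calA_0}(S\cup T_0)=\delta_{\calA_0}(S)$.
Since $S\subseteq W\cap C_0\subseteq S\cup T_0$, any project in $T_0\setminus W$ would violate (A2).

(ii) Put $S=(V\cap C_0)\setminus T$, so $V\cap C_0=S\cup T_0$.
Let $p\notin V$ be cheap, and note that $p\notin T$.
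If $\Delta_{\calB_0}(p\mid S)=0$, then~\eqref{eq:free} for $S\cup\{p\}$ gives $\Delta_{\calB_0}(p\mid V\cap C_0)=0$, contradicting (A2).
Therefore,
\[
 0<\Delta_{\calB_0}(p\mid S)\le\Delta_{\calA_0}(p\mid S)\le\Delta_{\calA_0}(p\mid V\cap C_0),
\]
which proves (A2) at $\calA_0$.
For (A1), let $\calO=D+\varnothing^{s+1}$, so $V\in\calK(\calO)$ by Lemma~\ref{lem:admissible}.
A subset attaining $\delta_{\calA_0}(V)$ contains $h$ and is thus supported by the manipulator.
Hence, $\delta_{\calA_0}(V)\le\delta_\calO(V)-1\le e(\calO)-1=e(\calA_0)$.
Condition (A3) holds because $\calA_0$ is sparse.
\end{proof}

We now define the mechanism $\mu$.
Take $M=2$ if all projects are cheap, and $M=2+2m^2$ otherwise.
At a profile $\calA$, the mechanism proceeds according to the message.
\begin{enumerate}
\item For a long message $(T,R,X,b)$ at a low profile, the \emph{seed} is $X$.
\item For a long message $(T,R,X,b)$ at a high profile, replace one ballot $T$ by $R$ to obtain $\calB$, and compute $V=\ext_\calB(X)$.
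The seed is $(V\cap T_0)\cup\{t\}$, where $t$ is the first project in $T_0\setminus V$.
\item For a short message $(p,d,b)$ with $p$ cheap, the seed is $C_0$ at a high profile and $C_0\setminus\{p\}$ at a low profile.
\item For a short message $(p,d,b)$ with $p$ expensive at a high profile, output the lexicographically first admissible set containing $p$, if one exists.
\end{enumerate}
If the seed is defined, lies in $C_0$, and has deficiency at most $e(\calA)$, output its extension.
In every case not yet covered, output $\ext_\calA(\varnothing)$.

\begin{theorem}\label{thm:jr-mechanism}
The mechanism $\mu$ is anonymous and satisfies PJR-x, and hence JR.
\begin{enumerate}
\item[(a)] If $\cmax\le n/2$, it runs in polynomial time and has $\rd(\mu)\ge n-\lceil\cmax\rceil-6157$.
\item[(b)] If $\cmax>n/2$, it runs in time $2^m$ times a polynomial and has $\rd(\mu)\ge\lfloor n/2\rfloor-12m^2-6157$.
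\end{enumerate}
\end{theorem}
\begin{proof}
Every output is admissible and depends only on the ballot multiset.
Only the fourth rule takes more than polynomial time, and it is never used in (a).

Put $s=\lceil\theta\rceil+3g+1$.
Both bounds state that $\rd(\mu)\ge n-s$, so we may assume $s<n$.
Fix $n-s-1$ known ballots $D$, a true ballot $T$, and a profitable report $R$.
By Lemma~\ref{lem:admissible}, all truthful outputs lie in $\calK(\calA_0)$ and all reported outputs lie in $\calK(\calB_0)$.
We punish $R$ with a completion from Lemma~\ref{lem:encoding}.
For any such completion, $\calA$ and $\calB$ have at least $s-g\ge\theta+2g+1$ empty ballots and are sparse.

\emph{Case 1: $\delta_{\calA_0}(T_0)>g$.}
Send the long message with $X=\varnothing$.
The output at $\calB$ is $V=\ext_\calB(\varnothing)\subseteq C_0$, with $\delta_\calB(V)=0$.
Since $\delta_\calB(T_0)\ge\delta_\calA(T_0)\ge\delta_{\calA_0}(T_0)-g>0$, the set $V$ omits a project of $T_0$.
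The seed at $\calA$ is therefore defined.
Its deficiency is at most $\theta$, because $\delta_\calA(V\cap T)\le\delta_\calB(V\cap T)=0$.
The output at $\calA$ contains this seed, so $R$ is punished.

\emph{Case 2: $\delta_{\calA_0}(T_0)\le g$, and some set in $\calK(\calB_0)$ omits a project $t\in T_0$.}
The cheap part $V$ of that set is also admissible at $\calB_0$.
While $\delta_{\calB_0}(V)<2g$ and $V\ne C_0\setminus\{t\}$, add to $V$ a cheap project other than $t$.
Each addition preserves (A2) and leaves the deficiency below $2g+\theta\le s$, so $V$ remains admissible.

First, suppose that we end with $\delta_{\calB_0}(V)\ge2g$.
Send the long message with $X=V$, using the additional claim of Lemma~\ref{lem:encoding}(i).
Then, $\delta_\calB(V)\le e(\calB_0)-u=e(\calB)$ and $\ext_\calB(V)=V$, so the output at $\calB$ is $V$.
The seed at $\calA$ is a subset of $T_0$ that strictly contains $V\cap T$.
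Its deficiency is at most $g$, so $R$ is punished.

Otherwise, $V=C_0\setminus\{t\}$ and $\delta_{\calB_0}(V)<2g$.
By~\eqref{eq:basic}, $c(C_0)<2g+(n-s)+\theta<n$, so there is an expensive project $h$.
Send a short message with $p=t$, using ballots $\{h\}$.
These ballots do not affect the deficiencies of subsets of $C_0$, so the output at $\calB$ is $V$.
Moreover, $\delta_\calA(C_0)\le\delta_\calB(V)+1+\theta\le e(\calA)$, so the output at $\calA$ is $C_0$.
Again, $R$ is punished.

\emph{Case 3: every set in $\calK(\calB_0)$ contains $T_0$.}
By Proposition~\ref{prop:closure}(i), every truthful output contains $T_0$.
Since $R$ is profitable, some reported output $V$ contains an expensive project $h\in T$.
Proposition~\ref{prop:closure}(ii) gives $V\in\calK(\calA_0)$.
Send a short message with $p=h$, using $u$ ballots $\{h\}$.
These ballots do not affect (A2).
A subset attaining $\delta_\calA(V)$ contains $h$, so $\delta_\calA(V)\le\delta_{\calA_0}(V)-u\le e(\calA)$.
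Thus, $V\in\calK(\calA)$, and the fourth rule outputs a set containing $h$.
That set also contains $T_0$.
The output at $\calB$ is $\ext_\calB(\varnothing)\subseteq C_0$, so $R$ is punished.
\end{proof}

\subsection{A Construction for Cardinality-PJR}\label{sec:pjr}

Assume that $\cmax\le n/4$, take $M=2$ and $g=2052$, and put $\ell=\lfloor\sqrt n/2\rfloor$.
With at most $\ell$ nonempty ballots, we can afford a separate bundle for each of these voters.
This lets us omit any project that their approvals do not pin down.

Let $B$ be the shortest prefix of the project order that contains every project of cost at most $\ell$ and has $c(B)\ge n/2$.
Define
\[
 F(\calA)=\{p\in B:\Delta_\calA(p\mid B\setminus\{p\})=0\},\qquad
 \Gamma(\calA)=\ext_\calA(\varnothing).
\]
By Lemma~\ref{lem:increment}(i), $F(\calA')\subseteq F(\calA)$ for every reduction $\calA'$ of $\calA$.

\begin{lemma}\label{lem:greedy}
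The set $\Gamma(\calA)$ costs at most $n-e(\calA)$, contains $F(\calA)$, and satisfies Cardinality-PJR.
\end{lemma}
\begin{proof}
The cost bound follows from~\eqref{eq:basic}.
When $p\in F(\calA)$ is scanned, the current set lies in $B\setminus\{p\}$, so $p$ is added.

Let $G$ be $S$-cohesive, and suppose that $S\not\subseteq\Gamma(\calA)$.
Let $p$ be the first rejected project in $S$, let $W$ be the current set at that time, and put $S'=S\setminus W$.
Lemma~\ref{lem:increment}(ii) gives $c(W\cap A_G)+c(p)>c(S)$.
Projects in $S'$ cost at least $c(p)$, so
\[
 c\bigl((W\cap A_G)\setminus S\bigr)>c(S')-c(p)\ge(|S'|-1)\,c(p).
\]
Projects in $W$ cost at most $c(p)$, so $(W\cap A_G)\setminus S$ has at least $|S'|$ members.
Hence, $|W\cap A_G|\ge|S|$.
\end{proof}

For each voter $i$, let $v_i$ be the largest number of projects in $A_i$ with total cost at most $\ell$.
For $t\in C$, let $B_i$ consist of the first $v_i$ projects in $(A_i\cap B)\setminus\{t\}$, or all of them if there are fewer.
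Put $\Lambda(\calA,t)=F(\calA)\cup\bigcup_iB_i$.

\begin{lemma}\label{lem:omit}
Suppose that $n\ge16$, that $\calA$ has at most $\ell$ nonempty ballots, and that $t\notin F(\calA)$.
Then, $\Lambda(\calA,t)$ omits $t$ and satisfies Cardinality-PJR.
Moreover, $\Lambda(\calA,t)\cup\{t\}\cup Q$ is feasible whenever $c(Q)\le\ell$.
\end{lemma}
\begin{proof}
The set omits $t$ by construction.
Let $G$ be $S$-cohesive.
Then, $c(S)\le|G|\le\ell$, so $S\subseteq B$ and $|S|\le v_i$ for each $i\in G$.
Suppose that $|B_i|<|S|$ for every $i\in G$.
This is possible only if $t\in S$ and $A_i\cap B=S$ for every $i\in G$.
Lemma~\ref{lem:increment}(ii), with $W=B\setminus\{t\}$, then gives $t\in F(\calA)$, a contradiction.

For feasibility, note that $\Lambda(\calA,t)\cup Q\subseteq B$.
If $B$ contains a project of cost greater than $\ell$, its minimality gives $c(B)<3n/4$, and $t$ adds at most $n/4$.
Otherwise, each $B_i$ costs at most $2\ell$, since all but at most one of its members are among the $v_i$ cheapest projects in $A_i$.
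Also, $c(F(\calA))\le\ell$ by Lemma~\ref{lem:greedy}.
The total cost is at most $2\ell^2+2\ell+n/4\le n/2+\sqrt n+n/4\le n$.
\end{proof}

The mechanism $\nu$ outputs $\Gamma(\calA)$, with two exceptions.
Both require that $\ell>g$, that $\calA$ has at most $\ell$ nonempty ballots, and that its message has the form $(T,R,\{t\},b)$.
\begin{enumerate}
\item If $\calA$ is low and $t\notin F(\calA)$, output $\Lambda(\calA,t)$.
\item If $\calA$ is high and contains the ballot $T$, replace one copy by $R$ to obtain $\calB$.
If $\calB$ has at most $\ell$ nonempty ballots and $t\notin F(\calB)$, output $\Lambda(\calB,t)\cup\{t\}\cup\Gamma(\calA)$.
\end{enumerate}

\begin{theorem}\label{thm:pjr-mechanism}
If $\cmax\le n/4$, the mechanism $\nu$ is anonymous, runs in polynomial time, satisfies Cardinality-PJR, and has $\rd(\nu)\ge\lfloor\sqrt n/2\rfloor-2052$.
\end{theorem}
\begin{proof}
Anonymity and polynomial time follow from the definition.
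By Lemmas~\ref{lem:greedy} and~\ref{lem:omit}, the output at every profile $\calA$ is feasible, satisfies Cardinality-PJR, and contains $F(\calA)$.

For the bound, we may assume $\ell>g$.
Put $s=n-\ell+g$, and fix $n-s-1$ known ballots $D$, a true ballot $T$, and a profitable report $R$.
Suppose that $T\subseteq F(\calB_0)$.
Adding the members of $T$ to $B\setminus T$ one at a time gives $\delta_{\calB_0}(B)=\delta_{\calB_0}(B\setminus T)$.
By Lemma~\ref{lem:replacement}(ii), the same equality holds at $\calA_0$, so $T\subseteq F(\calA_0)$.
Every truthful output then contains $T$, contradicting profitability.

Hence, there is a project $t\in T\setminus F(\calB_0)$.
Put $V=B\setminus\{t\}$.
Since $c(V)\ge n/4\ge2\ell$, inequality~\eqref{eq:basic} gives $\delta_{\calB_0}(V)\ge2\ell-(\ell-g)\ge2g$.
Apply Lemma~\ref{lem:encoding}(i) with $X=\{t\}$ and this set $V$.
If $t\in B$, its increment on $V$ stays positive, so $t\notin F(\calB)$.
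If $t\notin B$, the same conclusion is immediate.
Both $\calA$ and $\calB$ have at most $\ell$ nonempty ballots.
The output at $\calB$ is therefore $\Lambda(\calB,t)$, which omits $t$, while the output at $\calA$ contains $\Lambda(\calB,t)\cup\{t\}$.
Thus, $R$ is punished, and $\rd(\nu)\ge n-s=\ell-g$.
\end{proof}

For $n\ge20$, the cost vector in Theorem~\ref{thm:pjr-upper} has $\cmax\le n/4$.
The optimal guarantee for Cardinality-PJR on this class is therefore $\Theta(\sqrt n)$.

\section{RAT-Degree with Immutable Voter IDs}\label{sec:ids}

The additive terms in Theorem~\ref{thm:jr-mechanism} come from the encoding.
They disappear in the identifier model of Ai and Tao~\cite[Sect.~6]{aitao2026}.
In that model, voters carry distinct positive integers that they cannot alter and that the mechanism can read.
A completion specifies both the ballots and the identifiers of the unknown voters, subject only to distinctness.
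Write $\rd_{\mathrm{ID}}$ for the resulting RAT-Degree.

All bounds in Sect.~\ref{sec:upper} remain valid for $\rd_{\mathrm{ID}}$.
It suffices to fix the identifiers at the final profile of each proof, because Lemma~\ref{lem:secure} does not depend on what a completion specifies.

We use the table encoding of~\cite{aitao2026}.
Write the largest identifier as $2^a(2x+1)$, and read $x$ as a table of at most two pairs $(\sigma,W)$, or as an empty table if the code is invalid.
Let $\sigma(\calA)$ be the sum of the ballots, each read as an $m$-bit integer.
The mechanism $\mu_{\mathrm{ID}}$ outputs the first listed $W$ with $\sigma=\sigma(\calA)$ and $W\in\calK(\calA)$.
If there is none, it outputs $\ext_\calA(\varnothing)$.

\begin{theorem}\label{thm:id}
For every cost vector, $\mu_{\mathrm{ID}}$ satisfies PJR-x, runs in time polynomial in the input length including the identifiers, and has
\[
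 \rd_{\mathrm{ID}}(\mu_{\mathrm{ID}})\ge n-\lceil\min(\cmax,n/2)\rceil.
\]
\end{theorem}
\begin{proof}
Every output is admissible, and admissibility can be checked with $O(m)$ flow computations.
Put $s=\lceil\theta\rceil$, assume $s<n$, and fix $n-s-1$ known voters, a true ballot $T$, and a profitable report $R$.
We first find $W\in\calK(\calA_0)$ and $V\in\calK(\calB_0)$ with $V\cap T\subsetneq W\cap T$.

Start with $V=\ext_{\calB_0}(\varnothing)\subseteq C_0$.
If $V$ omits some $t\in T_0$, then $(V\cap T)\cup\{t\}$ has deficiency at most $\theta$ at $\calA_0$, and we let $W$ be its extension.
Otherwise, $\delta_{\calA_0}(T_0)\le\delta_{\calB_0}(T_0)=0$.
If some set in $\calK(\calB_0)$ omits a project of $T_0$, replace $V$ by the cheap part of that set and take $W=\ext_{\calA_0}(T_0)$.
In the remaining case, Proposition~\ref{prop:closure}(i) shows that every truthful output contains $T_0$.
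Some reported output $W$ must then contain an expensive project of $T$.
It also contains $T_0$, and it belongs to $\calK(\calA_0)$ by Proposition~\ref{prop:closure}(ii).

Since $T\ne R$, we have $\sigma(\calA_0)\ne\sigma(\calB_0)$.
Let $x$ encode the pairs $(\sigma(\calA_0),W)$ and $(\sigma(\calB_0),V)$.
Give all unknown voters empty ballots, and give one of them the identifier $2^a(2x+1)$, with $a$ large enough to make it the largest.
This completion punishes $R$.
\end{proof}

Thus, under cardinality utility with identifiers, the best JR guarantee for all cost vectors with $\cmax\le\gamma$ is $n-\gamma$ or $n-\gamma+1$, for every integer $2\le\gamma\le n/2$.
Without a bound on costs, it lies between $\lfloor n/2\rfloor$ and $\lceil n/2\rceil+1$ for $n\ge4$.

\section{Future Work}

Under cost utility, our JR bounds match for $\cmax\le n/3$.
For arbitrary costs and a fixed sufficiently large number of projects, the optimum lies between $n/2-O(1)$ and $2n/3+O(1)$, and we do not know its value.
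Without identifiers, it is also open whether $n/2-O(1)$ can be achieved for all cost vectors in polynomial time.

Theorem~\ref{thm:pjr-upper} applies to the cardinality version of EJR, but our matching construction satisfies only PJR.
Our upper bounds need unequal costs, so they do not answer the question of Ai and Tao about stronger axioms in committee elections.
Finally, we do not know whether the same degrees are achievable by mechanisms that must keep spending while some project still fits the budget.

\end{document}
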